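# Minimax Estimation of Geometric Images with Transversal Edges in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct an estimator that denoises a geometrically regular image of $N$ pixels in $O(N)$ arithmetic operations. It reaches the minimax rate $\delta=\varepsilon^{2\alpha/(\alpha+1)}$, with no logarithmic loss, for every unknown regularity $1<\alpha\le p$, where $p$ is any fixed integer. The edges must be uniformly separated from each other and from the image border, except at transversal junctions. Their contrast may vanish, and they may be blurred by an unknown smooth kernel of unit mass. The pixel size must not exceed the larger of $\delta$ and the blur width.

The separation and the mass of the kernel govern the cost. In a statistical query model, $O(N\log(1/\varepsilon))$ queries suffice under these hypotheses. For $\alpha\ge3$ and pixels of size $\delta$, dropping either one forces at least order $N^{(\alpha+1)/4}$ queries. For binary images bounded by two graphs, we determine the number of queries up to logarithmic factors.

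**Keywords:** Image denoising, bandlets, minimax estimation, fast algorithms, statistical queries

## Introduction

An image $f$ of $N$ pixels is observed as $Y=f+\varepsilon W$, where $W$ is a Gaussian white noise. When $f$ is $C^\alpha$ away from $C^\alpha$ edges, the best possible quadratic risk has order [1]
$$\delta=\varepsilon^{2\alpha/(\alpha+1)}.$$
Peyré, Le Pennec, Dossal and Mallat [2, 3] reach this rate up to a logarithm, without knowing $\alpha$ or the blur, by thresholding in a best bandlet basis. Their search tries every quantized polynomial curve in every dyadic square. Its cost is polynomial, with an exponent that grows with the regularity to be exploited. Transforms whose cost is close to that of wavelets are known to be nearly optimal only for $\alpha\le2$. This leaves open whether geometry of high order is inherently expensive.

Theorem 1 shows that it is not. For separated or transversal edges, a blur of unit mass and fine enough pixels, the rate $\delta$ is attained adaptively in $O(N)$ operations, up to any fixed order of regularity. The reason is that a step edge is visible at all scales. The best of a bounded number of trial curves halves the uncertainty on the edge, until blur or noise makes further accuracy useless.

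A thin line is not visible at coarse scales, and Theorem 2 shows that this changes the cost. Consider algorithms that access the image through inner products known to within $\varepsilon$, and let $\alpha\ge3$ be an integer. To reach the rate $\delta$ on the region between two $C^\alpha$ graphs that may be arbitrarily close, about $\varepsilon^{-\alpha}$ inner products are necessary and sufficient.

The results are theoretical. The constant in $O(N)$ grows quickly with $p$, and no numerical performance is claimed.

## 1. ESTIMATION OF GEOMETRIC IMAGES AND ITS COST

### 1.1 White Noise Model

Let $n\ge2$ be a power of two, $N=n^2$, and let $\Omega$ be the set of centers of the $n\times n$ pixels of $[0,1]^2$. We write
$$\langle f,g\rangle=N^{-1}\sum_{z\in\Omega}f(z)g(z),\qquad \|g\|_S=\|g1_S\|.$$
The noise $W$ is standard Gaussian for this inner product, and $\varepsilon\le1/2$ is known. The odd and even columns of $\Omega$ are denoted by $\Omega_1$ and $\Omega_2$. Real arithmetic, comparisons and integer parts have unit cost.

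### 1.2 Geometrically Regular Images

Distances in the plane use the sup norm, and squares are parallel to the axes. The $C^\alpha$ norm controls the derivatives up to order $k=\lceil\alpha\rceil-1$ and the Hölder constant of exponent $\alpha-k$ of the last ones. We call this Hölder constant the seminorm.

For $\alpha>1$ and $K\ge1$, the class $\mathcal G_\alpha(K)$ consists of the images $f=\tilde f*h$ with the following properties.

**(G1) Regularity.** The function $\tilde f$ maps $\mathbb R^2$ to $[-K,K]$. There is a closed set $\Gamma$, made of at most $K$ arcs of length at most $K$, such that $\|\tilde f\|_{C^\alpha(S)}\le K$ on every square $S$ disjoint from $\Gamma$.

**(G2) Transversality.** There is a set $\mathcal V$ of at most $K$ vertices with the following property. For $z\in\Gamma$, the open square $S_z$ of center $z$ and radius $\min(1,\operatorname{dist}(z,\mathcal V))/K$ does not meet the border of $[0,1]^2$. In $S_z$, after a possible exchange of coordinates, $\Gamma$ is the graph of a function $\gamma$ and
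$$\tilde f=f_0+f_1\,1_{y>\gamma(x)},$$
either one-sided value being allowed on $\Gamma$. The functions $f_0,f_1,\gamma$ are defined everywhere, have $C^\alpha$ norm at most $K$, and $|\gamma'|\le2$. We call this representation a chart.

**(G3) Blur.** Either $s=0$ and $h$ is the Dirac mass, or $0<s\le1$ and $h=s^{-2}h_0(\cdot/s)$. Here $h_0$ is supported in $[-1,1]^2$, $\|h_0\|_{C^\alpha}\le K$ and $\int h_0=1$.

Condition (G2) is a quantitative way of asking that regular edges meet each other, and the border, at nonzero angles. The vertices are the endpoints and intersections. This is the model of [3, 4], with the border condition and the normalization of $h$ added. The jump $f_1$ may vanish or change sign.

The response of the sensor is part of $h$. A sharp scene acquired through a smooth impulse response thus has $s$ of order $1/n$.

### 1.3 Geometric Estimation and Fast Algorithms

**Regularity up to two.** Curvelets [5] are nearly optimal for $\alpha=2$, and wedgelets [6] for $1\le\alpha\le2$. Wedgelet computations have been accelerated by multiscale recursions [7], tables of moments [8] and a coarse preview of the image [9]. Changing the scaling law of curvelets does not help when $\alpha>2$ [10].

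**Higher regularity.** Surflets [11] and bandlets [2, 3, 4, 12] use dictionaries of polynomial curves. With $p$ vanishing moments and a threshold $T$, the bandlet search costs $O(NT^{-2(p-1)^2})$ in [2] and $O(N^{(p+4)/2})$ in [3]. Trained convolutional networks have been observed to follow the minimax rate [13], and a scattering estimator is conjectured to do so for $\alpha\le2$ [14]. We know of no published estimator that provably reaches the rate for large $\alpha$, with junctions and unknown blur, in nearly linear time.

**Thin curves.** Filaments are detected by scanning networks of polynomial pieces in [15], and faint edges by hierarchical filters in [16]. Section 4 uses tiles like those of [15].

**Ideas used here.** Polynomials on curved bands and quadtrees refined around junctions come from bandlets [4, 12]. Penalized pruning is used as in [2, 6]. Estimation by successive local nets goes back to Le Cam [17] and has an iterative form in [18]. Our contribution is to show that nets of bounded size suffice for the geometry, whatever the contrast and the blur, and that the remaining computations fit in linear time.

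## 2. BAND PARTITIONS WITH A TRACKED GEOMETRY

Fix an integer $p\ge2$. Let $\Pi$ be the space of polynomials in $(x,y)$ of degree at most $p^2$, and $q=\dim\Pi$. In this section the constants in $C$, $O$ and $\lesssim$ depend only on $p$.

We use two standard properties of polynomials of bounded degree.

- *Growth.* The supremum on a box is comparable to the supremum on any sub-box of fixed proportions.
- *Markov's inequality.* The modulus exceeds half its maximum on some sub-box of fixed proportions.

### 2.1 Curve Tracking Algorithm

Let $Q$ be a dyadic square of side $L=2^{-j}\ge1/n$ and center $(x_Q,y_Q)$. Let $I$ be its projection on the $x$ axis and $n_Q=nL$. Its window $R$ is the column of 67 squares of side $L$ centered at $Q$. For $c\in\mathbb R^p$, with sup norm $|c|$, put
$$\gamma_c(x)=y_Q+\sum_{i<p}c_i\Big(\frac{x-x_Q}{L}\Big)^i .$$
If $|c|\le16L$, this curve has slope at most 64 on $I$ and avoids the top and bottom squares of $R$. Let $V_c$ be the space of functions $P1_{y>\gamma_c}+P'1_{y\le\gamma_c}$ with $P,P'\in\Pi$.

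When $R\subset[0,1]^2$, the following algorithm is run on the data in $R\cap\Omega_1$. The small number $\eta=\eta(p)$ is the inverse of an integer and is fixed in Lemma 2.

> Set $c^0=0$ and $r_k=8L2^{-k}$. While $r_k\ge1/n$, let $c^{k+1}$ maximize $\|P_{V_c}Y\|$ over the $c\in\eta r_k\mathbb Z^p$ with $|c-c^k|\le r_k$. Return the last iterate $\hat c$ and the curve $\hat\gamma=\gamma_{\hat c}$.

Each step has $O(1)$ candidates, and all satisfy $|c|\le16L$. The algorithm is also run with the coordinates exchanged, so a square has up to two tracked curves.

### 2.2 Band Partition Parametrization

A geometry $\lambda$ consists of a power of two $w\in[1/n,1]$, a quadtree segmentation of the image, and one of the following subdivisions of each leaf $Q$.

- **Square.** The leaf is a single cell.
- **Wedge.** A tracked curve $\hat\gamma$ cuts $Q$ into two cells.
- **Band of order $m$.** Here $m$ is a power of two with $1\le m\le n_Q$, and we require $w\le L/(j+2)^2$. The band $\{x\in I,\ -w\le y-\hat\gamma(x)<w\}$ is cut into $m\times m$ equal rectangles in the coordinates $(x,y-\hat\gamma(x))$, which are intersected with $Q$. The parts of $Q$ above and below the band are each cut by the $m\times m$ grid of subsquares. This counts as $3m^2$ cells.

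When $m=n_Q$, each cell contains at most one pixel.

Let $M(\lambda)$ be the total cell count, and $P_\lambda$ the projector on the images that belong to $\Pi$ on each cell. The Lagrangian is
$$\mathcal L(g,T,\lambda)=\|g-P_\lambda g\|^2+T^2\big(M(\lambda)+\log_2(1/w)\big).\tag{1}$$
It can be formed on $\Omega$ or on either $\Omega_i$.

### 2.3 Best Partition Search Algorithm

**PROPOSITION 1.** *For every input $Y$, the tracked curves, a minimizer $\lambda^\star$ of $\mathcal L(Y,T,\cdot)$ and the image $P_{\lambda^\star}Y$ can be computed in $O(N)$ operations. All the geometries together use $O(N)$ distinct nonempty cells.*

*Proof.* The moments of a set of pixels are the sums of $Y(z)z^a$ for $|a|\le p^2$ and of $z^a$ for $|a|\le2p^2$. They add over disjoint unions. They give the least squares polynomial and its energy in $O(1)$ operations.

We tabulate the moments of all dyadic squares. For every $Q$ and $m$, we also tabulate the total energy of the $m^2$ subsquares of $Q$. Working upward from the pixels, this costs $O(N)$.

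*Cutting along a curve.* Consider a band of half-width $w\ge0$ around a curve $\gamma$ of slope at most 64. Call a subsquare of side $b$ and center $(x',y')$ near if $|y'-\gamma(x')|\le w+33b$. Any other subsquare lies on one side of the band.

Descend from $Q$, visiting only the children of near squares. At side $L/m$ this visits $O(m+m^2w/L)$ squares, so it visits $O(n_Q+n_Q^2w/L)$ in all. Summing upward gives the moments above and below the band in every visited square. For each $m$, the total energy of these side cells is the tabulated total, corrected on the visited squares.

*Tracking and wedges.* With $w=0$, one candidate costs $O(n_Q)$. All squares together cost
$$\sum_{\nu=1,2,4,\dots,n}\frac N{\nu^2}\,O(\nu\log2\nu)=O(N).$$

*Bands.* Since $w\ge1/n$, a band has $O(n_Q^2w/L)$ pixels. List its nonempty cells in lexicographic order for $m=n_Q$, and merge them to pass from $m$ to $m/2$. The cost is of order
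$$\sum_m\min\big(m^2,\ n_Q^2w/L\big)\lesssim n_Q^2\,\frac wL\log\frac{2L}w .$$
This also covers the side cells. Summing over $w\le L/(j+2)^2$ and over the squares of side $2^{-j}$ gives $O\big(N\log(j+2)/(j+2)^2\big)$, which is summable in $j$.

*Pruning.* For fixed $w$, the criterion is additive over leaves, and the usual upward comparison of a square with its children minimizes it. Squares of side less than $w$ admit no band in their subtree, so their optimum is computed once for all $w$. The remaining work is $\sum_wO(w^{-2})=O(N)$. Evaluating the selected polynomials costs $O(N)$.

Every nonempty cell is a dyadic square or has been enumerated above, which proves the last claim. ∎

### 2.4 Accuracy of the Tracking

Consider an ideal edge $f^*=A+B1_{y>\gamma^*}$ on $R$, where $A,B\in\Pi$, $\gamma^*=\gamma_{c^*}$ and $|c^*|\le8L$. Define
$$|B|_r=\sup\{|B(x,y)|:\ x\in I,\ |y-\gamma^*(x)|\le r\},\qquad D(r)=\sqrt{rL}\,|B|_r .$$
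In the coordinates $(x,y-\gamma^*(x))$, $B$ is still a polynomial of bounded degree. Hence
$$D(tr)\le\sqrt t\,D(r)\quad(0<t\le1),\qquad D(2r)\lesssim D(r).\tag{2}$$

The next lemma shows that, up to constants, the fitting error depends only on the distance to the true parameter.

**LEMMA 1.** *Let $|c|\le16L$ and $r=|c-c^*|$. On $R\cap\Omega$ and on any subset,*
$$\operatorname{dist}(f^*,V_c)\lesssim D(r+1/n).$$
*There is $C_0\ge1$ such that, if $r\ge C_0/n$, then $\operatorname{dist}(f^*,V_c)\gtrsim D(r)$ on $R\cap\Omega_1$.*

*Proof.* The function $A+B1_{y>\gamma_c}$ differs from $f^*$ on at most $n_Q(2rn+1)$ pixels, and by at most $|B|_{2r}$. This gives the upper bound.

Let $v=P1_{y>\gamma_c}+P'1_{y\le\gamma_c}$, and take norms on $R\cap\Omega_1$. Since $r\le24L$, the number $n_Q$ is large when $C_0$ is large. On the top square $f^*-v=A+B-P$, and on the bottom square $f^*-v=A-P'$. By Markov's inequality and growth, these two polynomials have norm $O(\|f^*-v\|)$ on the whole window. Therefore
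$$\|B(1_{y>\gamma_c}-1_{y>\gamma^*})\|\lesssim\|f^*-v\|.$$

On some interval of length $\gtrsim L$, the polynomial $\gamma_c-\gamma^*$ has constant sign and modulus $\gtrsim r$. In the coordinates $(x,y-\gamma^*(x))$, the region between the curves thus contains a rectangle of sides $\gtrsim L$ and $\gtrsim r$. On a sub-rectangle of fixed proportions, $|B|\gtrsim|B|_r$. For large $C_0$ this sub-rectangle contains $\gtrsim rLN$ points of $\Omega_1$, which proves the lower bound. ∎

**LEMMA 2.** *Suppose that $Y=f^*+e+\varepsilon W$ on $R$, with $f^*$ and $e$ deterministic. If $\eta$ is small enough, depending only on $p$, then*
$$D(|\hat c-c^*|+1/n)\lesssim\|e\|_R+D(1/n)+\varepsilon\zeta,$$
*where the random variable $\zeta\ge1$ satisfies $E\zeta^2\lesssim1$.*

*Proof.* We may assume $B\ne0$. Let $U_k$ be the span of $f^*$ and of the spaces $V_c$ with $c\in\eta r_k\mathbb Z^p$ and $|c-c^*|\le2r_k$. This space is deterministic and has bounded dimension, so $\xi_k=\|P_{U_k}W\|$ has a bounded fourth moment.

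Let $k$ be the last index with $|c^k-c^*|\le r_k$. It exists because $k=0$ qualifies. The later moves add up to at most $2r_k$, so $|\hat c-c^*|\le3r_k$. If $r_k<2C_0/n$, the result follows from (2).

Otherwise step $k$ is executed and $|c^{k+1}-c^*|>r_k/2$, while some candidate $c'$ satisfies $|c'-c^*|\le\eta r_k$. All candidate spaces lie in $U_k$, so $c^{k+1}$ minimizes $\operatorname{dist}(P_{U_k}Y,V_c)$. Since $\|P_{U_k}Y-f^*\|\le\|e\|_R+\varepsilon\xi_k$,
$$\operatorname{dist}(f^*,V_{c^{k+1}})\le\operatorname{dist}(f^*,V_{c'})+2\|e\|_R+2\varepsilon\xi_k .$$
Lemma 1 and (2) give, with $C$ independent of $\eta$,
$$D(r_k)\le C\big(\sqrt\eta\,D(r_k)+D(1/n)+\|e\|_R+\varepsilon\xi_k\big).$$

Fix $\eta$ with $C\sqrt\eta\le1/2$. Then either $D(r_k)\le4C(D(1/n)+\|e\|_R)$, or $D(r_k)\le4C\varepsilon\xi_k$. In the second case $D(r_k)\le\varepsilon\zeta$, where
$$\zeta^2=1+\varepsilon^{-2}\sum_iD(r_i)^2\,1\{D(r_i)\le4C\varepsilon\xi_i\}.$$
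By the fourth moment bound,
$$E\zeta^2\lesssim1+\sum_i\min\big(D(r_i)^2/\varepsilon^2,\ \varepsilon^2/D(r_i)^2\big).$$
This is bounded because $D(r_{i+1})^2\le D(r_i)^2/2$. ∎

## 3. GEOMETRIC ESTIMATION IN LINEAR TIME

From now on, constants may depend on $p$, $\alpha$ and $K$.

### 3.1 Estimator

The curves are tracked on $\Omega_1$. On $\Omega_2$ we then set
$$F=P_{\lambda^\star}Y,\qquad\lambda^\star=\operatorname*{argmin}_\lambda\mathcal L(Y,T,\lambda),\qquad T^2=(4q+16)\varepsilon^2,$$
where the Lagrangian and the projection use only $\Omega_2$. Exchanging $\Omega_1$ and $\Omega_2$ defines $F$ on $\Omega_1$. The estimator is deterministic and depends only on $Y$, $\varepsilon$ and $p$.

### 3.2 Model Selection and Tracked Curves

We use the theorem of Birgé and Massart [19, Theorem 4.2] in the following form. Let finitely many linear spaces of dimensions $d_\lambda$ have weights with $\sum e^{-x_\lambda}\le1$, and let $\operatorname{pen}(\lambda)\ge2\varepsilon^2(\sqrt{d_\lambda}+\sqrt{2x_\lambda})^2$. Then the penalized least squares estimator has risk at most an absolute constant times
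$$\min_\lambda\big(\|f-P_\lambda f\|^2+\operatorname{pen}(\lambda)\big)+\varepsilon^2.$$

Take $x_\lambda=2M(\lambda)+\log_2(1/w)$. The subdivisions of one leaf have total weight at most
$$e^{-2}+2e^{-4}+2\sum_{m\ge1}e^{-6m^2}<1/4.$$
Since $1/4+(1/2)^4\le1/2$, induction on the depth gives $\sum e^{-2M(\lambda)}\le1/2$ for each $w$. Summing over $w$ gives $\sum e^{-x_\lambda}\le1$. As $d_\lambda\le qM(\lambda)$, the penalty in (1) is large enough.

Conditionally on one half of the data, the models used on the other half are fixed. Restricting to a half can only decrease the Lagrangian of $f$. Therefore
$$E\|f-F\|_{\Omega_2}^2\lesssim E\min_\lambda\mathcal L(f,T,\lambda),\tag{3}$$
where the right side is formed on $\Omega$ with the curves tracked on $\Omega_1$. The same holds with the halves exchanged. It remains to bound the right side by $C\delta$.

### 3.3 Approximation Near an Edge

Let $f\in\mathcal G_\alpha(K)$ with $1<\alpha\le p$. Put
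$$\tau=\max(s,\delta),\qquad\ell_1=\tau^{1/\alpha},\qquad\ell_2=\tau\log^3(1/\tau),$$
and assume $\tau\ge1/n$.

The *cost* of a subdivision is its squared approximation error plus $\varepsilon^2$ times its cell count. Suppose that for each dyadic $m\le n_Q$, some subdivision of $Q$ has $O(m^2)$ cells and error $O(\Delta m^{-\alpha})$, with no error when $m=n_Q$. Choose $m$ as close as allowed to $(\Delta/\varepsilon)^{1/(\alpha+1)}$. This gives
$$\text{cost}\lesssim\varepsilon^2+\delta\,\Delta^{2/(\alpha+1)}.\tag{4}$$
In particular, if $f$ has seminorm at most $H$ on $Q$, a uniform quadtree has $\Delta=HL^{\alpha+1}$, and
$$\text{cost}\lesssim\varepsilon^2+\delta\,H^{2/(\alpha+1)}L^2.\tag{5}$$

In the rest of this subsection, $\tau$ is below a small constant $\tau_0$, and squares have side $L>\ell_2/2$. Thus $L/\tau$ is as large as we wish, and $2\ell_2\le\ell_1$. We distinguish three kinds of squares.

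- A *smooth square* satisfies $\operatorname{dist}(Q,\Gamma)>s$.
- An *edge square* is not smooth, and its concentric dilate $100Q$ lies in some $S_z$.
- All others are *vertex squares*.

There are $O(1/L)$ non-smooth squares of side $L$. By (G2), a vertex square has $L\gtrsim1$ or lies within $O(L)$ of $\mathcal V$. There are thus $O(1)$ vertex squares of each side.

A non-smooth child of an edge square is an edge square, and we give it the chart of its parent. The contrast
$$\beta_Q=\sup\{|f_1(x,y)|:\ x\in I,\ |y-\gamma(x)|\le\tau\}$$
then cannot increase from parent to child. An edge square with $L\le\ell_1$ is called *faint* if
$$L^{\alpha+1}>\max\big(\varepsilon,\sqrt{\tau L}\,\beta_Q\big).$$
On a faint square, the smooth variations of the image may mislead the tracking.

**Reduction to an ideal edge.** Let $Q$ be an edge square with $L\le\ell_1$, so that $L^\alpha\le\tau$. By (G2), its window lies inside the image. Let $\gamma^*$ be the Taylor polynomial of $\gamma$ at $x_Q$, and $B_0,B_1$ those of $f_0,f_1$ at the center of $Q$, all of degree $\lceil\alpha\rceil-1$.

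The graph of $\gamma$ passes within $3L/2$ of the center, $|\gamma'|\le2$ and $KL\le1$. Hence $\gamma^*=\gamma_{c^*}$ with $|c^*|\le8L$. Define
$$A=B_0*h,\qquad B=B_1*h,\qquad f^*=A+B1_{y>\gamma^*},\qquad e=f-f^*.$$

By growth, convolution with a measure of bounded mass supported within $O(\tau)$ of the origin multiplies $|\cdot|_\tau$ by at most a constant. Let $\mathcal H$ denote convolution with $h$. Because $\int h=1$, the operator $\mathrm{Id}-\mathcal H$ lowers the degree of polynomials, so
$$B_1=\sum_{k<p}(\mathrm{Id}-\mathcal H)^kB.$$
Thus $|B|_\tau\asymp|B_1|_\tau$. Since $|\gamma-\gamma^*|\lesssim L^\alpha\le\tau$, we also have
$$|B|_\tau\lesssim\beta_Q+L^\alpha,\qquad\beta_Q\lesssim|B|_\tau+L^\alpha.\tag{6}$$

Outside a tube $|y-\gamma^*(x)|\le C_1\tau$, with $C_1\ge1$, the blur sees only one side of the edge, and $|e|\lesssim L^\alpha$. Inside it, $|e|\lesssim L^\alpha+|B|_\tau$. The tube has $O(\tau LN)$ pixels, so
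$$\|e\|_R\lesssim L^{\alpha+1}+D(\tau).\tag{7}$$

**LEMMA 3.** *There is a deterministic $w\asymp\tau$, the same for all squares, with the following property. Let $Q$ be an edge square with $\ell_2<L\le\ell_1$ that is not faint, and put $\Delta_Q=L^{\alpha+1}+\sqrt{\tau L}\,\beta_Q$. The best wedge or band on $Q$ has expected cost*
$$\lesssim\varepsilon^2+\delta\,\Delta_Q^{2/(\alpha+1)}.$$

*Proof.* Since $Q$ is not faint, (6) gives
$$L^{\alpha+1}\le\varepsilon+CD(\tau)+C\sqrt{\tau/L}\,L^{\alpha+1}.$$
The last term can be absorbed on the left. By (7), $\|e\|_R\lesssim\varepsilon+D(\tau)$, and Lemma 2 yields
$$D(|\hat c-c^*|+1/n)\lesssim D(\tau)+\varepsilon\zeta.\tag{8}$$

*The blur is negligible.* Suppose that $D(\tau)\le\varepsilon\zeta$ or that $s<\delta$. In the second case $D(\tau)\lesssim\sqrt{\delta\ell_1}=\varepsilon$. In both cases, Lemma 1 and (8) show that the wedge has error $O(\varepsilon\zeta)$, hence cost $O(\varepsilon^2\zeta^2)$.

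*The blur is visible.* Otherwise $\tau=s$ and $D(s)>\varepsilon\zeta$. Then (2) and (8) imply $\sup_I|\hat\gamma-\gamma^*|\le C_2s$, with a deterministic $C_2$. Take $w$ to be the power of two with
$$(C_1+C_2)\tau<w\le2(C_1+C_2)\tau.$$
For small $\tau_0$, the condition $w\le L/(j+2)^2$ holds for all $L>\ell_2$. The band contains the tube.

On the side cells, $f$ equals $f_0*h$ or $(f_0+f_1)*h$. It is therefore approximated to within $O((L/m)^\alpha)$. The same holds for $f_0*h$ on the band cells, which have diameter $O(L/m)$.

It remains to approximate $g=(f_11_{y>\gamma})*h$ on the band. Write $x=x_Q+LX$ and $y=\hat\gamma(x)+sZ$, so that $(X,Z)$ ranges over a bounded rectangle. A change of variables gives
$$g=\int_{-1}^1\int_0^{C}h_0\big(u,\ Z+\chi_u(X)-v\big)\,\psi_{u,v}(X)\,dv\,du,$$
where
$$\chi_u(X)=\frac{\hat\gamma(x)-\gamma(x-su)}s,\qquad\psi_{u,v}(X)=f_1\big(x-su,\ \gamma(x-su)+sv\big).$$

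The function $\chi_u$ is the sum of a bounded polynomial and of $(\gamma^*-\gamma)(x-su)/s$. The latter has $C^\alpha$ norm $O(L^\alpha/s)=O(1)$ in the variable $X$. The function $\psi_{u,v}$ has supremum $O(|B|_\tau+L^\alpha)$ and seminorm $O(L^\alpha)$. It follows that $g$ has $C^\alpha$ norm $O(\beta_Q+L^\alpha)$ in $(X,Z)$.

On each band cell, a Taylor polynomial in $(X,Z)$ approximates $g$ to within $O((\beta_Q+L^\alpha)m^{-\alpha})$. As a function of $(x,y)$ it belongs to $\Pi$. The band has $O(\tau LN)$ pixels, so the total error on $Q$ is $O(\Delta_Qm^{-\alpha})$. We conclude with (4) and $E\zeta^2\lesssim1$. ∎

### 3.4 Approximation of the Whole Image

**PROPOSITION 2.** *If $f\in\mathcal G_\alpha(K)$, $1<\alpha\le p$ and $\tau\ge1/n$, then $E\min_\lambda\mathcal L(f,T,\lambda)\lesssim\delta$.*

*Proof.* If $\delta>\tau_0$, take $w=1$ and a single cell. If $s>\tau_0$, take $w=1$ and apply (5) to the whole image, which has bounded seminorm.

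Assume now $\tau\le\tau_0$, and take $w$ from Lemma 3. Its penalty is $O(\varepsilon^2\log(1/\delta))=O(\delta)$. Starting from the root, split a non-smooth square of side $L>\ell_2$ whenever

1. it is a vertex square, or
2. $L>\ell_1$, or
3. it is faint.

The first rule splits $O(\log(1/\delta))$ squares. The other two apply only when $L>\varepsilon^{2/(\alpha+1)}$, so they split $O(\varepsilon^{-2/(\alpha+1)})$ squares. There are thus $O(\delta/\varepsilon^2)$ leaves. It suffices to subdivide each leaf at expected cost $O(\varepsilon^2+\delta\mu_Q)$, with $\sum_Q\mu_Q\lesssim1$.

*Smooth leaves.* By (5) we can take $\mu_Q=L^2$. These areas add up to at most 1.

*Non-smooth leaves with $L>\ell_2$.* Lemma 3 applies, with $\mu_Q=\Delta_Q^{2/(\alpha+1)}$. We group these leaves by the rule that split their parent.

- Under the first rule, there are $O(1)$ leaves of each side and $\Delta_Q\lesssim L$. The sum of the $\mu_Q$ is bounded by a geometric series.
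- Under the second rule, $L\asymp\ell_1$, so $\Delta_Q^2\lesssim L^{\alpha+1}$ and $\mu_Q\lesssim L$. There are $O(1/L)$ such leaves.
- Under the third rule, the monotonicity of $\beta_Q$ gives $\Delta_Q\lesssim L^{\alpha+1}$. Thus $\mu_Q\lesssim L^2$, which is again an area.

*Non-smooth leaves with $L\le\ell_2$.* Here $L\asymp\ell_2$, and the parent is a vertex square or is faint.

If $s<\delta$, no square is faint, because $\ell_1^{\alpha+1}=\varepsilon^2$. There are then $O(1)$ such leaves. Each costs $O(\varepsilon^2+\ell_2^2)=O(\delta)$ as a single cell.

Let $s\ge\delta$. For the $O(1)$ children of vertex squares, use (5) with $H\lesssim s^{-\alpha}$. This gives
$$\mu_Q\lesssim s^{2/(\alpha+1)}\log^6(1/s)\lesssim1.$$

If the parent is faint, then $\beta_Q\lesssim L^\alpha(L/s)^{1/2}$. By (6), the same bound holds for $|B_1|_s$. Since $B_1$ has degree less than $p$ in $y$, we obtain $\sup_{3Q}|f_1|\lesssim L^\alpha(L/s)^p$. Putting the derivatives on $h$ shows that $f$ has seminorm
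$$H\lesssim1+s^{-\alpha}L^\alpha(L/s)^p\lesssim\log^{6p}(1/s)$$
on $Q$. There are $O(1/\ell_2)$ such leaves, so by (5) their $\mu_Q$ add up to $O(\ell_2\log^{6p}(1/s))=O(1)$. ∎

### 3.5 Linear Time Estimation Theorem

Proposition 1, inequality (3) and Proposition 2 together prove the main result.

**THEOREM 1.** *Fix an integer $p\ge2$. The estimator $F$ is computed in at most $C_pN$ operations on every input. For every $1<\alpha\le p$ and $K\ge1$, there is a constant $C$ such that*
$$E\|f-F\|^2\le C\,\varepsilon^{2\alpha/(\alpha+1)}$$
*for all $\varepsilon\le1/2$, all $N=n^2$ and all $f\in\mathcal G_\alpha(K)$ whose blur width satisfies $\max(s,\varepsilon^{2\alpha/(\alpha+1)})\ge1/n$.*

When the blur covers at least a pixel, there is no restriction relating $N$ and $\varepsilon$. For sharp edges, the theorem applies as soon as the pixel size is at most $\delta$. This is the resolution at which a pixel image can represent an edge with squared error $\delta$.

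## 4. THE COST OF THIN STRUCTURES

The proof of Theorem 1 uses (G2) to isolate one edge in a window, and $\int h=1$ to keep this edge visible at coarse scales. We now show, in a query model, that neither hypothesis can be dropped.

### 4.1 Query Model

A query is an image $g$ with $\|g\|\le1$. The answer is any number within $\varepsilon$ of $\langle f,g\rangle$. An algorithm may be adaptive and randomized, and may compute without limit between queries. It must succeed for all valid answers.

This is a white noise version of the statistical query model [20]. In our lower bound, small coefficients are simply answered by zero, as a thresholding would do. The bound concerns this model and does not bound the running time of arbitrary algorithms.

**PROPOSITION 3.** *Under the hypotheses of Theorem 1, $O(N\log(1/\varepsilon))$ queries suffice to produce $F$ with $\|f-F\|^2\lesssim\delta$.*

*Proof.* At each tracking step, query an orthonormal basis of the sum of the candidate spaces. This gives the projection of $f$ with error $O(\varepsilon)$, so the proof of Lemma 2 applies with a constant $\zeta$. The proof of Proposition 2 then provides $\lambda_0$ with $\mathcal L(f,T,\lambda_0)\lesssim\delta$.

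On each of the $O(N)$ cells $S$, at most $q$ queries give a polynomial $F_S$ within $O(\varepsilon)$ of the projection of $f$. Assembling these along $\lambda$ defines $F_\lambda$, and $\|f-F_{\lambda_0}\|^2\lesssim\delta$.

Given a current estimate $G$, query the normalized image $(F_S-G)1_S$ for every cell. This determines $\|f-F_S\|_S^2-\|f-G\|_S^2$ to within
$$2\varepsilon\|F_S-G\|_S\le16\varepsilon^2+\tfrac18\big(\|f-F_S\|_S^2+\|f-G\|_S^2\big).$$
Choose $\lambda$ to minimize the sum of the estimated differences plus $16\varepsilon^2M(\lambda)$. Comparison with $\lambda_0$ gives
$$\|f-F_\lambda\|^2\le C\delta+\tfrac27\|f-G\|^2.$$
Start from $G=0$ and iterate $O(\log(1/\varepsilon))$ times. ∎

### 4.2 Averages Along Polynomial Curves

We use the following case of Drury's restriction theorem [21]. For $d\ge2$, the operator
$$\mathcal Eu(b)=\int_0^1e^{i(b_1x+\dots+b_dx^d)}u(x)\,dx$$
is bounded from $L^2[0,1]$ to $L^{d(d+1)}(\mathbb R^d)$.

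**LEMMA 4.** *Let $d\ge3$ and $\nu=d(d+1)$. For $G\in L^2([0,1]\times\mathbb R)$, define*
$$\mathcal A_wG(c)=\int_0^1\int_{-w}^wG\Big(x,\ t+\sum_{i\le d}c_ix^i\Big)\,dt\,dx.$$
*Then $\|\mathcal A_wG\|_{L^\nu(\mathbb R^{d+1})}^\nu\lesssim w^{d+1+\nu/2}\|G\|_2^\nu$.*

*Proof.* By scaling in $y$ and density, we may take $w=1$ and $G$ smooth with compact support. Let $\hat G_\xi(x)$ be the Fourier transform of $G$ in $y$, and write $c=(c_0,c')$. Then
$$\mathcal A_1G(c)=\frac1\pi\int\frac{\sin\xi}\xi\,e^{i\xi c_0}\,\mathcal E\hat G_\xi(\xi c')\,d\xi .$$
Apply the Hausdorff–Young inequality in $c_0$, then Minkowski's inequality and Drury's theorem in $c'$. With $\nu'$ the conjugate exponent, this gives
$$\|\mathcal A_1G\|_\nu\lesssim\Big\|\frac{\sin\xi}\xi\,|\xi|^{-d/\nu}\,\|\hat G_\xi\|_2\Big\|_{L^{\nu'}(d\xi)}.$$
Let $1/\rho=1/2-1/\nu$. The weight $|\xi|^{-1-d/\nu}\sin\xi$ belongs to $L^\rho$, because $d\ge3$ implies $d/\nu<1/\rho$. Hölder's inequality and Plancherel's theorem finish the proof. ∎

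### 4.3 Query Complexity Theorem

A $C^\alpha$ *ribbon* is an image $1_{\gamma_1(x)<y\le\gamma_2(x)}$, where $1/4\le\gamma_1\le\gamma_2\le3/4$ and $\|\gamma_i\|_{C^\alpha[0,1]}\le1$. Its two edges may be arbitrarily close, or coincide. Define
$$\kappa(a)=\frac2{a+1}\sum_{0\le i<a}(a-i).$$
If $a$ has fractional part $t$, then $\kappa(a)=a+t(1-t)/(a+1)$. Thus $\kappa(a)\ge a$, with equality at the integers.

**THEOREM 2.** *Let $3\le a\le\alpha$ and $\delta_a=\varepsilon^{2a/(a+1)}$. Assume that $n\ge1/\delta_a$ and that $\varepsilon$ is small enough.*

*(i) Fix $C\ge1$. An algorithm that achieves $\|f-F\|^2\le C\delta_a$ with probability $2/3$ on every $C^\alpha$ ribbon needs $\gtrsim\varepsilon^{-\kappa(a)}$ queries in the worst case. The same holds on $\mathcal G_\alpha(K)$, for $K$ large enough, if the condition $\int h_0=1$ is removed.*

*(ii) Some algorithm achieves $\|f-F\|^2\lesssim\delta_a$ with probability $2/3$ on every $C^\alpha$ ribbon, using $O(\varepsilon^{-\kappa(a)}\log^5(1/\varepsilon))$ queries.*

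For $a=\alpha$ and $n\asymp1/\delta$, the lower bound is at least of order $N^{(\alpha+1)/4}$, whereas Proposition 3 uses $O(N\log N)$ queries. For an integer $k\ge3$, a budget of $\varepsilon^{-k}$ queries cannot exploit more than $k$ derivatives of a ribbon, however smooth it is.

*Proof of (i).* Let $d=\lfloor a\rfloor$ and $\nu=d(d+1)$. Choose a multiple $w\asymp\delta_a$ of $1/n$ with $w>4C\delta_a$. Draw $c$ uniformly from a small fixed cube around the origin of $\mathbb R^{d+1}$, and set
$$\pi_c(x)=\tfrac12+\sum_{i\le d}c_ix^i,\qquad f_c=1_{\pi_c<y\le\pi_c+w}.$$
This is a $C^\alpha$ ribbon, and $\|f_c\|^2=w$.

For a query $g$, extend $|g|$ as a function that is constant on each pixel and zero outside the image, and translate it down by $1/2$. The result $G$ satisfies $\|G\|_2\le1$ and $|\langle f_c,g\rangle|\le\mathcal A_{3w}G(c)$. Lemma 4 and Chebyshev's inequality give
$$P\big(|\langle f_c,g\rangle|>\varepsilon\big)\lesssim w^{d+1+\nu/2}\varepsilon^{-\nu}\asymp\varepsilon^{(d+1)(2a-d)/(a+1)}=\varepsilon^{\kappa(a)}.$$

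Run the algorithm with all answers equal to zero. These answers are valid for the ribbon $f=0$, so the output satisfies $\|F\|^2\le C\delta_a$ with probability at least $2/3$.

Suppose that the number of queries is at most a small constant times $\varepsilon^{-\kappa(a)}$. By a union bound, the same answers are valid for $f_c$ with probability at least $3/4$. With probability greater than $1/3$, an oracle for $f_c$ that answers zero whenever possible therefore leads to $\|f_c-F\|^2>C\delta_a$. This contradicts the guarantee for some $c$.

For the second claim, take $s=w$ and $h_0=\partial_y\varphi$, where $\varphi\ge0$ is a smooth bump supported in $[-1,1]^2$ and positive on $[-1/2,1/2]^2$. Let $\tilde f=1_{y>\pi_c}$, cut off smoothly away from the image. On the image,
$$\tilde f*h(x,y)=\int\varphi\Big(u,\ \frac{y-\pi_c(x-wu)}w\Big)\,du .$$
This function is bounded, is supported within $O(w)$ of the curve, and has squared norm $\asymp w$. The same argument applies with $w$ a large enough multiple of $\delta_a$. ∎

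*Proof of (ii).* Put $w=\delta_a$ and $\Lambda=\log(1/\varepsilon)$. Divide $[0,1]$ into intervals $I$ of dyadic length $\ell\asymp\varepsilon^{2/(a+1)}$. Then $w\asymp\ell^a$ and $w\ell\asymp\varepsilon^2$. The width of a ribbon on $I$ is $\sup_I(\gamma_2-\gamma_1)$. A ribbon is *feasible* if it is consistent with all answers so far. The true ribbon is always feasible.

On $I$, each edge is within $O(w)$ of a polynomial of degree less than $a$, and $I$ contains many columns. Remez's inequality therefore gives the following fact.

**(R)** For each fixed $\eta>0$, a difference of two edges with supremum $u\ge C_\eta w$ on $I$ has modulus at least $u/C_\eta$ on all but a fraction $\eta$ of the columns.

*Probing an interval at level $v\ge1$.* For each $r=2^ivw\le1$ with $i\ge0$, cover the feasible lower edges on $I$ by as few sup norm balls of radius $C_3r$ as possible. For each center $\pi$, query the normalized indicator of the tile
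$$\{x\in I,\ |y-\pi(x)|\le(C_3+1)r\}.$$
Let $b$ be the supremum of the widths that remain feasible. If $b\le C_4vw$, the probe stops without success. The constants $C_3$ and then $C_4$ are chosen large.

Otherwise, take a feasible ribbon of width at least $b/2$. By (R) it has $\gtrsim b\ell N$ pixels over $I$, all in one queried tile with $r\asymp b$. Its coefficient on this tile is $\gtrsim\sqrt{b\ell}$, which is much larger than $\varepsilon$.

Every feasible ribbon then has a comparable coefficient. It has $O(bn)$ pixels per column, so it has width $\gtrsim b$ and meets the tile on a fixed fraction of the columns. By (R), the edges of all feasible ribbons are within $O(b)$ of each other on $I$.

Consider two such ribbons $f',f''$ whose pairs of edges are at sup distance $u$ on $I$. Then
$$\|f'-f''\|_I^2\lesssim(u+w)\ell,\qquad\|f'-f''\|_I^2\gtrsim u\ell\quad\text{if }u\ge Cw.\tag{9}$$
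For the lower bound, (R) shows that on half of the columns one edge moves by $\gtrsim u$ while the width is $\gtrsim b\gtrsim u$.

Suppose that the feasible set has diameter $r$ in this distance, with $r/w$ large. It has an $\eta r$-net of bounded size. Query the normalized differences of the net points, restricted to $I$. If $f',f''$ remain feasible and $g',g''$ are their net points, then
$$\|g'-g''\|_I\le\|f'-g'\|_I+\|f''-g''\|_I+2\varepsilon .$$
Hence $\|f'-f''\|_I^2\lesssim(\eta r+w)\ell$. By (9), the diameter is halved if $\eta$ is small. After $O(\Lambda)$ rounds, both edges are known on $I$ to within $O(w)$. We say that the probe *succeeds*.

*Cost of a probe.* Suppose that a probe has succeeded within distance $2t\ell$ of $I$, where $t\ge1$. By Taylor's formula, the $i$-th derivatives of the feasible lower edges differ on $I$ by $O(w\ell^{-i}t^{a-i})$ for $i<a$. For $t=1/\ell$, this holds without any earlier success. Put $\theta=\sum_{0\le i<a}(a-i)$. Each covering then has size
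$$\lesssim\prod_{0\le i<a}(1+t^{a-i}/v)\lesssim1+t^\theta/v ,$$
so the probe uses $O((1+t^\theta/v)\Lambda)$ queries.

*Recursion.* Start from the block $[0,1]$. In a dyadic block of $t$ intervals, for each dyadic $v\in[1,1/w]$, probe $\min(t,\lceil v\Lambda^3\rceil)$ distinct random intervals at level $v$.

- If no probe succeeds, output zero over the block.
- If one succeeds and $t=1$, output a feasible ribbon over the block.
- Otherwise treat the two halves in the same way.

A block uses $O(t^\theta\Lambda^5)$ queries, and there are at most $1/(t\ell)$ blocks of $t$ intervals. Since $\theta>1$, the total is
$$O(\ell^{-\theta}\Lambda^5)=O(\varepsilon^{-\kappa(a)}\Lambda^5).$$

*Error.* A probe at level $v$ succeeds whenever the true width exceeds $C_4vw$. If this is so on more than a fraction $1/(v\Lambda)$ of a block, the sample misses all such intervals with probability at most $e^{-\Lambda^2}$. By a union bound, with probability at least $2/3$ no such miss occurs for any block or level.

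On a block where zero is output, the mean width is then at most
$$C_4w+\sum_v\frac{2C_4vw}{v\Lambda}\lesssim w.$$
On every other interval, the squared error is $O(w\ell)$. Since $1/n\le w$, we obtain $\|f-F\|^2\lesssim w=\delta_a$. ∎
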